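# Private Outsourced Bayesian Optimization at the Optimal Non-Private Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In outsourced *Bayesian optimization* (BO), a modeler searches a curator's $n$ sensitive records in $\mathbb R^d$ for the maximizer of a Gaussian process with squared exponential covariance. Kharkovskii, Dai and Low (2020) bound the simple regret after $T$ evaluations by a constant plus $\tilde O(T^{-1/2})$, under conditions on the dataset, the queries and the measurements. We show that their data release is not differentially private, and that no private release can give their protocol a regret that vanishes uniformly in $n$.

We then give a protocol whose whole transcript, including everything derived from measurements, is $\epsilon$-differentially private. For fixed $d$ and confidence level, once $\epsilon T$ exceeds a power of $\log T$, its simple regret on every bounded dataset is
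$$\tilde O(T^{-\kappa_d}),\qquad \kappa_d=\min\Big\{1+\frac2d,\ \frac12+\frac2{d-1}\Big\}>\frac12,$$
with no dependence on $n$. This exponent is optimal even among non-private algorithms. When $\epsilon T$ is below a constant, the optimal rate is $T^{-2/d}$.

## 1. Introduction

BO is a standard tool for maximizing functions that are expensive to evaluate. Sometimes the candidates are personal records, and the party that owns them (the *curator*) hires another party (the *modeler*) to direct the search. A clinic, for instance, may want a vendor to decide which patients receive a costly test without showing the vendor any patient's file. *Differential privacy* (DP) (Dwork et al., 2006) makes this requirement precise.

Most work on private BO protects something other than a fixed pool of candidates. Kusner et al. (2015) protect validation data, Zhou and Tan (2021) protect rewards, and Dai et al. (2021) protect federated agents. Dubey (2021) and Pavlovic et al. (2025) protect users who arrive one per round.

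The closest work, and the only regret bound we know for the outsourced problem, is that of Kharkovskii, Dai and Low (2020), cited below as KDL. In their PO-GP-UCB algorithm the curator publishes a random projection of the records, and the modeler runs GP-UCB (Srinivas et al., 2010) on it. Their main result (Theorem 3 there) bounds the simple regret by $\varepsilon_{ucb}+\tilde O(T^{-1/2})$. The constant $\varepsilon_{ucb}$ is fixed by the release. The theorem assumes a large smallest singular value of the dataset, bounded measurements, and diagonally dominant covariance matrices. Privacy of the measurements is left open.

Without privacy, the refined analysis of GP-UCB by Iwazaki (2025) gives simple regret $O(T^{-1/2}\log T)$ on a box. We ask: *what is the best simple regret attainable on all datasets, and how much of it is lost to privacy?*

We answer both parts up to logarithmic factors with the *private outsourced Gaussian process Thompson sampling* (PO-GP-TS) algorithm.

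- The protocol of KDL cannot be both private and consistent uniformly in $n$ (Theorem 1).
- PO-GP-TS protects inputs and measurements under pure DP (Theorem 2).
- It has simple regret $\tilde O(T^{-\kappa_d})$, with no constant term and none of the three assumptions above (Theorem 3). For $d=1,2,3$ the rates are $T^{-3}$, $T^{-2}$ and $T^{-3/2}$.
- The same rate is attainable from KDL's own release, with their curator unchanged (Corollary 1).
- No algorithm has a better exponent, and our condition on $\epsilon T$ is necessary up to logarithms (Theorem 4).

## 2. Notations and Preliminaries

**Problem Setting.** The dataset is a list $\mathcal X=(x_1,\dots,x_n)$ of points in the closed unit ball $\mathbb B\subset\mathbb R^d$, with repetitions allowed. Any publicly bounded domain can be rescaled to $\mathbb B$. Evaluating record $i$ gives $f(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

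A *protocol* has finitely many rounds. In each round the modeler sends a request that includes an evaluation allowance. The allowances sum to at most $T$. The curator chooses a list of records within the allowance, using the dataset, the transcript so far and fresh randomness. It then evaluates them and replies.

The curator may log measurements for its own later use, but only the transcript can influence later rounds. All adaptation to $f$ therefore passes through the modeler.

**Differential Privacy (DP).** Two datasets are *neighbors* if they differ in one record. They are *close neighbors* if that record moves by at most $1$.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if, for every fixed $f$, all neighbors $\mathcal X,\mathcal X'$ and every measurable set $O$ of transcripts,
$$P_{\mathcal X}(O)\le e^\epsilon P_{\mathcal X'}(O)+\delta .$$
It is $\epsilon$-DP if $\delta=0$. Privacy of a single release is defined in the same way.

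KDL require this only for close neighbors. Our privacy guarantee covers all neighbors, while our impossibility results use only close neighbors.

**Bayesian Optimization (BO).** Let $x^*$ maximize $f$ on $\mathcal X$, and let $i_1,i_2,\dots$ be the evaluated indices. As in KDL, the *simple regret* is that of the best evaluated record:
$$S_T=\min_t\big(f(x^*)-f(x_{i_t})\big).$$

**Gaussian Process (GP).** For regret statements, the dataset is fixed and $f$ is a centered GP with known covariance $\exp(-|H(x-x')|^2/2)$. The singular values of the $d\times d$ matrix $H$ lie in $[1/h,h]$. The choice $H=I/l$ gives the isotropic kernel with length-scale $l$, with signal variance normalized to one. Positive constants $c,C,c_0,C_0,\dots$ depend only on $(d,h,\sigma)$.

The paths of $f$ are entire functions. For an entire function $g(x)=\sum_\alpha\theta_\alpha x^\alpha$, put
$$\|g\|_*=\sum_\alpha4^{|\alpha|}|\theta_\alpha|,$$
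where $|\alpha|$ is the degree of the multi-index $\alpha$. Let $m=\lceil\log_2T\rceil$, $D=\binom{m+d}{d}$ and $\Phi(x)=(x^\alpha)_{|\alpha|\le m}$. Write $\theta_g=(\theta_\alpha)_{|\alpha|\le m}$, so that $g_m=\theta_g\cdot\Phi$ is the Taylor polynomial of degree $m$.

When $d=1$, terms with exponent $-2/(d-1)$ are read as zero, and $\kappa_1=3$.

**The PO-GP-UCB Algorithm.** Let $X\in\mathbb R^{n\times d}$ be the centered data matrix, and let $M$ be a $d\times r$ standard Gaussian matrix. If $\sigma_{\min}(X)$ is at least a threshold $\omega>0$, the curator of KDL releases $Z=r^{-1/2}XM$. Otherwise it first enlarges the singular values of $X$. Afterwards the modeler names row indices and receives raw measurements. We call any protocol consisting of one release followed by such queries a *row-query protocol*.

## 3. Outsourced Bayesian Optimization

### 3.1 Limits of a One-Time Release

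**Theorem 1.**

*(a) Suppose $n\ge d+2$ and $X$ has rank $d$. There is a close neighbor for which the two laws of the PO-GP-UCB release are mutually singular. Hence the release is not $(\epsilon,\delta)$-DP for any $\epsilon<\infty$ and $\delta<1$.*

*(b) Consider any row-query protocol whose release is $(\epsilon,\delta)$-DP, and any dataset in the shell $\{1/2\le|x|\le1\}$. On some close neighbor of this dataset,*
$$P(S_T\ge1)\ge c_0\big(1-e^\epsilon T/n-\delta\big).$$

The proof is in Appendix A.1. Part (a) contradicts Theorem 1 of KDL, whose proof compares Gaussian densities supported on different subspaces. It does not affect the mechanism of Blocki et al. (2012), on which that proof is modeled and which multiplies the data on the other side.

Part (b) applies even to datasets with $\sigma_{\min}(X)$ of order $\sqrt n$. The obstacle is an isolated record, whose index a private release must hide. We therefore let the modeler describe the records it wants, and let the curator find them. This is the idea behind joint DP and the billboard model (Kearns et al., 2014; Hsu et al., 2014).

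### 3.2 The Curator Part

The curator answers three kinds of request. It needs no knowledge of the kernel and fits no model.

**Algorithm 1: PO-GP-TS (the curator part).** Refuse any request that would bring the total cost above $\epsilon$ or the total allowance above $T$. Otherwise respond as follows.

- **Sum**$(q,\epsilon')$, where $q:\mathbb B\to\mathbb R^j$ and $|q|\le1$. Return $\sum_iq(x_i)$ plus independent Laplace noise of scale $2\sqrt j/\epsilon'$ in each coordinate. The cost is $\epsilon'$ and the allowance is $0$.
- **Measure**$(\pi,N,R,q)$, where $\pi:\mathbb B\to[0,1]$ and $q:\mathbb B\times\mathbb R\to\mathbb R^j$. Select each record independently with probability $\pi(x_i)$, and keep at most the first $N$ selected. Evaluate each kept record $R$ times, with average $\bar y_i$. Project each $q(x_i,\bar y_i)$ onto the unit ball. Return their sum plus independent Laplace noise of scale $2\sqrt j$ in each coordinate. The cost is $3\sup_{\mathbb B}\pi$ and the allowance is $NR$.
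- **Visit**$(a,N)$, where $a:\mathbb B\to\mathbb R$. Evaluate the $\min(N,n)$ records with the largest scores $a(x_i)$, breaking ties by index. Return nothing. The cost is $0$ and the allowance is $N$.

**Theorem 2.** *Against every modeler, Algorithm 1 is $\epsilon$-DP. This remains true if the measurement distribution of the replaced record changes arbitrarily.*

The proof (Appendix A.2) uses the Laplace mechanism and amplification by subsampling (Kasiviswanathan et al., 2011).

### 3.3 The Modeler Part

Let $\beta$ be the allowed failure probability. For a sufficiently large constant $C_0$, set
$$J=\lceil C_0\log^{d+1}(T/\beta)\rceil,\qquad k=\lceil J^7/\epsilon\rceil,\qquad K=J^4,$$
$$\eta=J^6/\sqrt T,\qquad \nu=5\eta/\beta,\qquad B_t=\max\{2^{-t}J^2,\eta\}.$$

**Algorithm 2: PO-GP-TS (the modeler part).**

1. *Design.* Set $V_0=T^{-2}I$. For $s=0,\dots,J-1$:
   - Put $\varphi_s=V_s^{-1/2}\Phi$ and $G_s=\{x:|\varphi_s(x)|>1\}$.
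   - Request Sum$\big(\mathbf 1_{G_s}\varphi_s\varphi_s^\top/|\varphi_s|^2,\ \epsilon/(2J)\big)$, viewing matrices as vectors in $\mathbb R^{D^2}$.
   - Let $\hat\Sigma_s$ be the symmetric positive semidefinite matrix nearest to the reply in Frobenius norm, and let $n_s=\operatorname{tr}\hat\Sigma_s$.
   - If $n_s\le k$, leave the loop. Otherwise set $V_{s+1}=V_s^{1/2}(I+\hat\Sigma_s/n_s)V_s^{1/2}$.

2. *Weights.* Let $s_*$ be the number of updates made. Put $V=V_{s_*}$, $\varphi=V^{-1/2}\Phi$, and
$$p=\sum_{s<s_*}\frac{\mathbf 1_{G_s}}{n_s},\qquad \chi=\sum_{s<s_*}\frac{\mathbf 1_{G_s}}{n_s|\varphi_s|^2}.$$

3. *Regression.* Set $w_0=0$. For $t=0,\dots,J-1$, let $u_t$ be the reply to Measure$\big(Kp,\ 4J^5,\ \lfloor T/(16J^6)\rfloor,\ q_t\big)$, where (with $0/0=0$)
$$q_t(x,y)=\frac{\chi(x)}{p(x)}\,\varphi(x)\,\frac{y-w_t\cdot\varphi(x)}{2B_t}.$$
Set $w_{t+1}=w_t-T^{-2}V^{-1}w_t+2B_tu_t/K$.

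4. *Short list.* Request Visit$(|\varphi|,2k)$ and Visit$(w_J\cdot\varphi-\eta|\varphi|,1)$.

5. *Thompson sampling.* Draw $Y\sim\mathcal N(w_J,\nu^2I)$. Form the GP posterior that treats $Y$ as an observation with law $\mathcal N(V^{1/2}\theta_f,\nu^2I)$. Draw $\lfloor T/2\rfloor$ independent functions $g$ from it, and request Visit$(g,1)$ for each.

Steps 1–3 learn $f$ to accuracy about $\eta$ on all but $2k$ records. Step 4 evaluates the remaining records without reporting on them.

Weighting by uncertainty and adding noise in whitened coordinates are known from private regression and linear bandits (Chen et al., 2025; Zhou, 2026). The shrinking clipping radius follows Biswas et al. (2020). Step 5 is batch Thompson sampling (Russo and Van Roy, 2014; Kandasamy et al., 2018).

**Theorem 3.** *Let $\epsilon\in(0,1]$, $\beta\in(0,1/2)$ and $T\ge3$, and suppose $T\ge16k$. Then no request of Algorithm 2 is refused. For every $n$ and every dataset in $\mathbb B$, each of the following holds with probability at least $1-\beta$:*

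*(a) $S_T\le 3J^6\,T^{-1/2}$;*

*(b) $S_T\le C(\beta^{-1}\log T)^C\,\big(T^{-1-2/d}+T^{-1/2-2/(d-1)}\big)$.*

The proof is in Appendices A.3 and A.4. Its main step divides the plausible objectives into about $\beta T$ classes, so that the maximizer of any member of a class is nearly optimal for every other member. One of the posterior samples is then likely to share a class with $f$.

*Remark 1.* The hypothesis $T\ge16k$ holds when $\epsilon T\ge C\log^{7(d+1)}(T/\beta)$. Beyond that, neither bound involves $\epsilon$ or $n$. Part (b) has the optimal exponent, while part (a) depends only polylogarithmically on $1/\beta$.

*Remark 2.* The diagonal dominance assumed by KDL forces $(t-1)^{3/2}\le\exp(\operatorname{diam}(\mathcal X)^2/(2l^2))$ for $t$ distinct queried points. On a fixed domain it therefore allows only boundedly many distinct queries.

The improvement in regret does not depend on the change of protocol.

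**Corollary 1.** *Keep the curator of PO-GP-UCB unchanged. Let $T\ge3$ and $\beta\in(0,1/2)$, and suppose $\sigma_{\min}(X)\ge\omega$ and $r\ge8d+16\log(4/\beta)$. A modeler that sees only $Z$ and the answers to $T$ row queries can attain both bounds of Theorem 3, with larger constants.*

The proof is in Appendix A.5. KDL's theorem requires $r\ge32\log(2n^2/\beta)$, which implies our condition on $r$ whenever $n\ge e^{d/8}$. Corollary 1 concerns regret only, since by Theorem 1 that release is not private.

### 3.4 Analysis and Discussion

**Theorem 4.** *For every $T\ge1$ the following hold.*

*(a) There is a dataset on which every algorithm has $S_T\ge cT^{-\kappa_d}$ with probability at least $c$, even if it sees the dataset and all raw measurements.*

*(b) If $(\epsilon+\delta)T\le c$, there is a dataset on which every $(\epsilon,\delta)$-DP protocol has $S_T\ge cT^{-2/d}$ with probability at least $c$.*

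*(c) There is a $0$-DP protocol that, on every dataset and for every $\beta\in(0,1/2)$, has $S_T\le C\sqrt{\log(1/\beta)}\,(\beta T)^{-2/d}$ with probability at least $1-\beta$.*

The proof is in Appendix A.6. For a small fixed failure probability, Theorems 3 and 4 give the optimal regret in the worst case over datasets:

| Privacy level | Optimal simple regret |
|---|---|
| $\epsilon T\le c$ | $\Theta(T^{-2/d})$ |
| $\epsilon T\ge C\log^{7(d+1)}T$ | $\tilde\Theta(T^{-\kappa_d})$ |
| no privacy | $\tilde\Theta(T^{-\kappa_d})$ |

The two terms of $\kappa_d$ come from two kinds of dataset. If the records fill the ball, an interior maximizer can be located to within $T^{-1/2}$. Spreading $T$ evaluations over that region gains a factor $T^{-1/d}$ in distance, and the regret is the squared distance.

If the records lie on a sphere of radius $T^{-1/2}$, the measurements can barely tell them apart. One must then cover a $(d-1)$-dimensional set of directions. This second case is the harder one exactly when $d\ge3$.

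## 4. Conclusion and Future Work

We have determined the optimal simple regret of outsourced BO up to logarithmic factors. Privacy does not change the exponent once $\epsilon$ is slightly larger than $1/T$.

The results have limits. They treat $d$ as fixed, the logarithmic factors are large, and we make no claim about running time or practical performance. The curator sees the modeler's score functions. The criterion $S_T$ certifies that a near-optimal record was evaluated, not that it can be identified, and we prove nothing about cumulative regret. Sharper logarithmic factors and rougher kernels are natural next questions.

## A. Proofs and Derivations

Lemmas 4–9 do not depend on the algorithms. They are collected in Appendix A.7.

### A.1 Proof of Theorem 1

**(a)** Let $U$ be the column space of $X$. The vectors $e_i-\mathbf 1/n$ span a space of dimension $n-1>d$, so one of them lies outside $U$. Move the corresponding record by a small $v\ne0$, staying in $\mathbb B$. The new centered matrix is
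$$X'=X+(e_i-\mathbf 1/n)v^\top .$$
It still has rank $d$, and $X'v\notin U$. So its column space $U'$ differs from $U$.

Enlarging the singular values of a rank-$d$ matrix preserves its column space. In either branch of the algorithm, the first column of $Z$ is thus a nondegenerate Gaussian vector on $U$ for the first dataset, and on $U'$ for the second. It lies in $U$ with probability one in the first case and zero in the second.

**(b)** Call the given dataset $\mathcal X^0$, and obtain $\mathcal X^i$ by moving record $i$ to the origin. Fix $f$. Given a release $Z$, simulate the modeler with measurements generated from $\mathcal X^0$, and let $Q(Z)$ be the set of queried indices. The real run on $\mathcal X^i$ agrees with this simulation until $i$ is first queried. Hence
$$P_{\mathcal X^i}(i\text{ is queried}\mid f)=P_{\mathcal X^i}(i\in Q(Z)\mid f)\le e^\epsilon P_{\mathcal X^0}(i\in Q(Z)\mid f)+\delta .$$
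Since $Q(Z)$ has at most $T$ elements, the right side averages over $i$ to at most $e^\epsilon T/n+\delta$. On the event $\mathcal E$ of Lemma 8, missing record $i$ of $\mathcal X^i$ gives $S_T\ge1$. Integrate over $\mathcal E$ and choose the best $i$. ∎

### A.2 Privacy Guarantee of Algorithm 1

Fix a transcript prefix and neighbors that differ in record $i$. A Sum request has $\ell_1$-sensitivity at most $2\sqrt j$, so its reply is $\epsilon'$-DP. A Visit request has no reply.

For Measure, let $P_0$ be the law of the reply given that $i$ is not selected. It is the same for both datasets. Now fix the other selections, and fix a value of the average measurement for every record. Selecting $i$ adds at most one summand and displaces at most one. So the sum moves by at most $2\sqrt j$ in $\ell_1$. The law of the reply given that $i$ is selected therefore lies between $e^{-1}P_0$ and $eP_0$.

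With $a=\sup\pi$, both unconditional laws lie between
$$(1-a+a/e)P_0\ge e^{-a}P_0\qquad\text{and}\qquad(1-a+ae)P_0\le e^{2a}P_0 .$$
Their ratio is at most $e^{3a}$.

Costs and refusals are determined by the transcript, and the costs sum to at most $\epsilon$ along every transcript. Multiplying the conditional likelihood ratios proves Theorem 2. ∎

### A.3 Bounding the Estimation Error

By Lemma 4, choose $L=C\sqrt{\log(1/\beta)}\ge1$ with $P(\|f\|_*>L)\le\beta/10$. Since $D\le C\log^dT$, we can take $C_0$ so large that
$$D,L\le J/2,\qquad D\log_2(4J^2T^2)<J,\qquad J^7e^{-J}\le\beta/20,$$
and so that $J$ exceeds any constant needed below. In particular $B_J=\eta$. In this subsection, a subscript $i$ on $p,\chi,\varphi,\Phi$ denotes the value at $x_i$.

Every update has $n_s>k$, and $V\succeq V_s$ for $s\le s_*$. Hence, always,
$$p\le J/k,\qquad \chi\max\{1,|\varphi|^2\}\le p. \tag{1}$$
Thus $Kp\le1$, and the total cost is at most $\epsilon/2+3J^6/k\le\epsilon$. The allowances of steps 3, 4 and 5 are at most $T/4$, $2k+1\le T/4$ and $T/2$. So no request is refused.

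**Lemma 1.** *The matrix $V$ is independent of $f$. With probability at least $1-\beta/20$, at most $2k$ records have $|\varphi_i|>1$, and*
$$\sum_ip_i\le2J,\qquad V\preceq4J^2I,\qquad I=T^{-2}V^{-1}+\sum_i\chi_i\varphi_i\varphi_i^\top+E\quad\text{with }\|E\|\le\tfrac18. \tag{2}$$

*Proof.* Step 1 evaluates nothing, which gives independence. Its Laplace variables have scale $4DJ/\epsilon$. Except with probability $JD^2e^{-J}\le\beta/20$, none exceeds $J$ times this scale in absolute value. Assume this event.

Let $\Sigma_s$ be the noiseless sum in round $s$. Its trace is the number of records in $G_s$. Projection onto a closed convex set is nonexpansive, so
$$\|\hat\Sigma_s-\Sigma_s\|_F\le4D^2J^2/\epsilon\le J^4/\epsilon,\qquad |n_s-\operatorname{tr}\Sigma_s|\le\sqrt D\,J^4/\epsilon\le k .$$
For $s<s_*$ this gives $\operatorname{tr}\Sigma_s\le2n_s$. Therefore $\sum_ip_i\le2J$.

Unrolling the updates gives
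$$V=T^{-2}I+\sum_i\chi_i\Phi_i\Phi_i^\top+\sum_{s<s_*}V_s^{1/2}(\hat\Sigma_s-\Sigma_s)V_s^{1/2}/n_s .$$
Multiply by $V^{-1/2}$ on both sides. Since $\|V^{-1/2}V_s^{1/2}\|\le1$, we obtain the identity in (2) with $\|E\|\le J^5/(\epsilon k)\le1/8$. Since $|\Phi_i|^2\le D$, it follows that $\frac78V\preceq(1+2JD)I$, so $V\preceq4J^2I$.

Each update at least doubles the determinant, because $\hat\Sigma_s/n_s$ is positive semidefinite with trace one. Hence $s_*\le D\log_2(4J^2T^2)<J$. The loop therefore ends with $n_{s_*}\le k$, and $G_{s_*}$ contains at most $2k$ records. ∎

**Lemma 2.** *Fix $f$ with $\|f\|_*\le L$ and an outcome of step 1 satisfying (2). Put $w=V^{1/2}\theta_f$, so that $f_m=w\cdot\varphi$. Then $|w_J-w|\le\eta$ with probability at least $1-\beta/20$.*

*Proof.* We show $|w_t-w|\le B_t$ by induction. Initially $|w|\le2JL\le B_0$. Assume the claim at step $t$, condition on the past, and write $B=B_t$.

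Let $I_i$ indicate that record $i$ is selected. The expected number selected is at most $2J^5$. By Chernoff's bound, all selected records are kept except with probability $e^{-J}$.

Each kept record is evaluated $R\ge T/(32J^6)$ times. By Lemma 4, except with probability $8J^5e^{-J}$, all errors $\zeta_i=\bar y_i-f_m(x_i)$ satisfy
$$|\zeta_i|\le\sigma\sqrt{2J/R}+L/T\le J^4/\sqrt T\le B/J^2 .$$
Now $\bar y_i-w_t\cdot\varphi_i=\varphi_i\cdot(w-w_t)+\zeta_i$, so (1) gives $|q_t(x_i,\bar y_i)|\le1$. The projection onto the unit ball changes nothing.

Let $\Lambda$ be the Laplace vector in the reply. Substituting (2) into the update gives
$$w_{t+1}-w=-E(w-w_t)-T^{-2}V^{-1}w+A+\frac1K\sum_{i:I_i=1}\frac{\chi_i}{p_i}\varphi_i\zeta_i+\frac{2B}{K}\Lambda,$$
where
$$A=\frac1K\sum_i(I_i-Kp_i)\frac{\chi_i}{p_i}\varphi_i\varphi_i^\top(w-w_t).$$
We bound the norms of the five terms in order.

- The first is at most $B/8$.
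- The second equals $T^{-2}|V^{-1/2}\theta_f|\le L/T\le B/J$.
- Each coordinate of $A$ is a sum of independent centered variables bounded by $B/K$, with total variance at most $2JB^2/K$. By Bernstein's inequality its absolute value is at most $2JB/\sqrt K+JB/K\le3B/J$, except with probability $2e^{-J}$. When this holds for all coordinates, $|A|\le3B/\sqrt J$.
- The fourth is at most $4J^5B/(KJ^2)=4B/J$.
- Except with probability $De^{-J}$, we have $|\Lambda|\le2DJ\le J^2$. The fifth is then at most $2B/J^2$.

For large $J$ the total is at most $B/2\le B_{t+1}$. The failure probabilities over all $J$ steps sum to at most $J^7e^{-J}\le\beta/20$. ∎

### A.4 Proof of Theorem 3

For a function $g$, let $x_g$ be its maximizer on $\mathcal X$, with ties broken by index. Suppose $\|g\|_*,\|g'\|_*\le L$, where $g'$ denotes a second function, and put $u=x_{g'}-x_g$. Taylor's theorem and Lemma 4 give
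$$g(x_g)-g(x_{g'})\le-\nabla g(x_g)\cdot u+\tfrac L2|u|^2,$$
$$0\le g'(x_{g'})-g'(x_g)\le\nabla g'(x_{g'})\cdot u+\tfrac L2|u|^2 .$$
Fix a point $x_\circ$ and multipliers $\lambda_g\in(0,1]$, and define
$$z_g=\lambda_g\nabla g(x_g)+L(x_g-x_\circ).$$
Multiplying the two inequalities by $\lambda_g$ and $\lambda_{g'}$ and adding them yields
$$\lambda_g\big(g(x_g)-g(x_{g'})\big)\le\langle z_g-z_{g'},\,x_g-x_{g'}\rangle. \tag{3}$$

Take all $\lambda_g=1$ and apply Lemma 7 with $W=8L$. For any integer $N\ge1$, this partitions $\{g:\|g\|_*\le L\}$ into at most $N$ classes, within each of which
$$g(x_g)-g(x_{g'})\le CLN^{-2/d}. \tag{4}$$

The next lemma improves (4) for functions consistent with the data. Fix $V$, $Y$, numbers $\mu,\tau\in(0,1]$, and $b\ge L/T$. Call $g$ *admissible* if $|\varphi(x_g)|\le1$ and:

- **(A1)** $\|g\|_*\le L$;
- **(A2)** $g(x_g)-g(x)\ge\mu|x-x_g|^2$ for all $x\in\mathcal X$;
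- **(A3)** $|V^{1/2}\theta_g-Y|\le b$;
- **(A4)** either $|\nabla g(x_g)|>\tau$, or $x_g$ is at distance more than $\tau$ from $\{x\in\mathbb R^d:|\varphi(x)|^2=4\}$.

**Lemma 3.** *For every integer $N\ge1$, the admissible functions can be partitioned into at most $(2d+1)N$ classes, within each of which*
$$g(x_g)-g(x_{g'})\le C\Big(\frac{mL}{\mu\tau}\Big)^{C}\big(b^2N^{-2/d}+bN^{-2/(d-1)}\big).$$

*Proof.* Let $g,g'$ be admissible. By (A2) and the optimality of $x_{g'}$ for $g'$,
$$\mu|x_g-x_{g'}|^2\le g(x_g)-g(x_{g'})\le(g-g')(x_g)-(g-g')(x_{g'}). \tag{5}$$
At points of $\mathbb B$ with $|\varphi|\le1$, condition (A3) and Lemma 4 give $|g-g'|\le2b+2L/T\le4b$. Hence
$$0\le g(x_g)-g(x_{g'})\le8b,\qquad |x_g-x_{g'}|\le\rho:=\sqrt{8b/\mu}. \tag{6}$$

Put $\rho_0=\tau/(4L\sqrt d)$. If $\rho>\rho_0$, then $1\le(8b/(\mu\rho_0^2))^2$, and (4) already proves the lemma. So assume $\rho\le\rho_0$. Let $x_\circ$ be the maximizer of some admissible function.

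*Functions with $|\nabla g(x_g)|\le\tau$.* Take $\lambda_g=1$. By (A4) and continuity, $|\varphi|\le2$ on the ball of radius $\tau$ about $x_g$. So $|g_m-g'_m|\le4b$ on that ball.

The Markov brothers' inequality states that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, has derivative bounded by $m^2$ there. Apply it on segments of half-length $\tau/2$, and add the Taylor remainders from Lemma 4. At every point of $\mathbb B$ within $\tau/2$ of $x_g$, we get
$$|\nabla(g-g')|\le8m^2b/\tau+2L/T\le b':=10m^2b/\tau .$$
By (6), this region contains the segment from $x_g$ to $x_{g'}$. So (5) gives $|x_g-x_{g'}|\le b'/\mu$, and then
$$|z_g-z_{g'}|\le b'+2L|x_g-x_{g'}|\le3Lb'/\mu .$$
Apply Lemma 7 in $\mathbb R^d$ with $W=3L(b'/\mu)^2$. By (3), we obtain at most $N$ classes with regret at most $CL(b'/\mu)^2N^{-2/d}$ within each.

*Functions with $|\nabla g(x_g)|>\tau$.* Split these into $2d$ groups according to a signed coordinate vector $e$ with $e\cdot\nabla g(x_g)>\tau/\sqrt d$. Within a group, choose $\lambda_g$ so that
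$$e\cdot z_g=\tau/(2\sqrt d).$$
Since $L|x_g-x_\circ|\le\tau/(4\sqrt d)$, the number $\lambda_g\,e\cdot\nabla g(x_g)$ lies between $\tau/(4\sqrt d)$ and $3\tau/(4\sqrt d)$. Therefore $\rho_0\le\lambda_g\le3/4$.

All differences $z_g-z_{g'}$ in a group are orthogonal to $e$. Inner products with them thus involve only the other $d-1$ coordinates.

For any admissible $g''$, (6) and Taylor's theorem give
$$|\nabla g(x_g)\cdot(x_{g''}-x_g)|\le8b+L\rho^2/2\le2L\rho^2 .$$
It follows that $|\langle z_g-z_{g'},x_{g''}-x_{g'''}\rangle|\le9L\rho^2$ for any four members of the group. Apply Lemma 7 in $\mathbb R^{d-1}$ with $W=9L\rho^2$. By (3), each group splits into at most $N$ classes with regret at most $CLb\,N^{-2/(d-1)}/(\mu\rho_0)$ within each. If $d=1$, the right side of (3) is zero on the whole group. ∎

*Proof of the theorem.* Let $\mathcal G$ be the event that $\|f\|_*\le L$ and the conclusions of Lemmas 1 and 2 hold. Then $P(\mathcal G)\ge1-\beta/5$. On $\mathcal G$, step 4 evaluates every record with $|\varphi|>1$. So $S_T=0$ if $|\varphi(x^*)|>1$.

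**(a)** Suppose $\mathcal G$ holds and $|\varphi(x^*)|\le1$. The record $x$ chosen by the second request of step 4 satisfies
$$f_m(x)\ge w_J\cdot\varphi(x)-\eta|\varphi(x)|\ge w_J\cdot\varphi(x^*)-\eta|\varphi(x^*)|\ge f_m(x^*)-2\eta .$$
Hence $S_T\le2\eta+2L/T\le3\eta$.

**(b)** Consider an ideal experiment in which step 5 draws $Y$ from $\mathcal N(V^{1/2}\theta_f,\nu^2I)$. On $\mathcal G$, this law is within total variation $\eta/(2\nu)=\beta/10$ of the real one. We can therefore couple the experiments so that, with probability at least $1-3\beta/10$, the event $\mathcal G$ holds and the two coincide.

In the ideal experiment, step 5 samples from the true posterior of $f$ given $(V,Y)$, because $V$ is independent of $f$. Given $(V,Y)$, the objective and the $\lfloor T/2\rfloor$ samples are thus independent and identically distributed.

Choose
$$\mu=c\beta,\qquad \tau=\frac{c\beta}{mL^d},\qquad b=\nu\sqrt{10D/\beta},\qquad N=\Big\lfloor\frac{\beta T}{20(2d+1)}\Big\rfloor .$$
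Condition (A1) holds for $f$ on $\mathcal G$. In the ideal experiment, each of the following events has probability at most $\beta/10$:

- $f$ violates (A2), by Lemma 5.
- $f$ violates (A3), because $\mathbb E|Y-V^{1/2}\theta_f|^2=D\nu^2$.
- $f$ satisfies (A1) but violates (A4). To see this, condition on $V$ and apply Lemma 6 to the nonconstant polynomial $|\varphi|^2-4$.

Suppose $N\ge1$. Let $a_j$ be the posterior probabilities of the classes in Lemma 3. The probability that $f$ is admissible and no sample falls in its class is
$$\sum_ja_j(1-a_j)^{\lfloor T/2\rfloor}\le\frac{(2d+1)N}{\lfloor T/2\rfloor+1}\le\frac\beta{10}.$$
So, with probability at least $1-7\beta/10$, either $S_T=0$ or $S_T$ obeys the bound of Lemma 3. The quantities $mL/(\mu\tau)$, $b\sqrt T$ and $T/N$ are all at most $C(\beta^{-1}\log T)^C$, which gives (b).

If $N=0$, then $T\le C/\beta$, and (b) follows from $S_T\le2L$. ∎

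### A.5 Proof of Corollary 1

For $r\ge d$, all singular values of $M$ lie within $\sqrt d+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{2\log(4/\beta)}$. With probability at least $1-\beta/2$, the singular values of $r^{-1/2}M$ then lie in $[1/2,3/2]$. Condition on such an $M$.

The rows of $Z$ span a $d$-dimensional space. The modeler writes them in an orthonormal basis of this space and divides by $3$. This gives points $\tilde x_i=A(x_i-\bar x)/3\in\mathbb B$, where $\bar x$ is the data mean and $A$ has singular values in $[1/2,3/2]$. By stationarity, the objective in these coordinates is a GP of our form with matrix $3HA^{-1}$. Its singular values lie in $[1/(6h),6h]$.

The modeler now plays both parts of steps 1–4 on the points $\tilde x_i$, using row queries for the evaluations. It uses $\epsilon=1$, failure probability $\beta/2$, and $6h$ in place of $h$.

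It does not know $3HA^{-1}$, but only the posterior in step 5 needs that matrix. In place of step 5, it takes $Y=w_J$ and forms the partition of Lemma 3, which depends only on quantities it knows. It then queries $x_g$ for one $g$ in each class, using at most $(2d+1)N\le T/2$ queries. Condition (A3) holds for the objective on $\mathcal G$, since $b\ge\eta$. The other conditions are verified as in Appendix A.4, and both bounds follow.

Finally, if $T<16k=16J^7$, one arbitrary query suffices, because both bounds follow from $S_T\le2L$. ∎

### A.6 Proof of Theorem 4

Let $\mathcal E$, $L_0$ and $c_0$ be as in Lemma 8, and let $s\in(0,1]$. We use two datasets.

*The ball.* Take an $s/(2L_0)$-net of $\mathbb B$ with $n\le Cs^{-d}$ points. On $\mathcal E$, the maximum of $f$ over $\mathbb B$ is interior, so $f(x^*)\ge\max_{\mathbb B}f-s^2/(8L_0)$.

A record with $|x|\ge1/2$ is at least $1$ below that maximum. From a record with $|x|<1/2$, the step $\nabla f(x)/(2L_0)$ stays in $\mathbb B$ and raises $f$ by at least $3|\nabla f(x)|^2/(8L_0)$. So, on $\mathcal E$, every record satisfies
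$$|\nabla f(x)|>s\ \Longrightarrow\ f(x^*)-f(x)\ge s^2/(4L_0). \tag{7}$$

*The sphere ($d\ge2$).* Put $a=T^{-1/2}$, and take an $as^2/(8L_0^2)$-net of $\{|x|=a\}$. Let $\Pi_x$ be the projection onto the tangent space at $x$.

On $\mathcal E$, the second derivative of $f$ along a unit-speed great circle is at most $L_0+L_0/a\le2L_0/a$ in absolute value. Moving along the great circle in direction $\Pi_x\nabla f(x)$ can therefore raise $f$ by $a|\Pi_x\nabla f(x)|^2/(4L_0)$. Passing to the net loses at most $as^2/(8L_0)$. So, on $\mathcal E$,
$$|\Pi_x\nabla f(x)|>s\ \Longrightarrow\ f(x^*)-f(x)\ge as^2/(8L_0). \tag{8}$$

**(a)** On the ball, Lemma 9 and a union bound show that some evaluated record has $|\nabla f|\le s$ with probability at most $CT(s\sqrt T)^d$. This is at most $c_0/2$ for $s=cT^{-1/2-1/d}$. By (7), $S_T\ge cT^{-1-2/d}$ with probability at least $c_0/2$.

On the sphere $Ta^2=1$, so the corresponding probability for $|\Pi_x\nabla f(x)|\le s$ is at most $CTs^{d-1}$. Take $s=cT^{-1/(d-1)}$. By (8), $S_T\ge cT^{-1/2-2/(d-1)}$ with probability at least $c_0/2$. Use whichever dataset has the smaller exponent.

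**(b)** Use the ball with $s=cT^{-1/d}$, so that $n\le CT$. Call a record *flat* if $|\nabla f(x_i)|\le s$.

Let $\pi_j(i)$ be the probability that the curator holding this dataset lists record $i$ in round $j$, given the transcript up to the $j$th request. By the definition of a protocol, this is a function of the transcript alone, and $\sum_{j,i}\pi_j(i)\le T$. Define
$$Q_j=\sum_{j'\le j}\ \sum_{i\text{ flat}}\pi_{j'}(i),$$
and let $Q$ be its final value. It is a fixed function of $f$ and the transcript.

First evaluate this function on a transcript generated from the dataset with all $n$ records at the origin. That transcript depends on $f$ only through $f(0)$. Lemma 9 with no measurements gives $\mathbb EQ\le CTs^d$. So $P(Q>c_0/4)\le c_0/8$ if the constant in $s$ is small.

The two datasets are joined by a chain of $n$ close neighbors. For each $f$, their transcript laws are therefore within total variation $n(e^\epsilon-1+\delta)$. This is at most $c_0/8$ when $(\epsilon+\delta)T$ is small enough. Hence $P(Q>c_0/4)\le c_0/4$ in the real run.

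In the real run, condition on $f$ and the transcript up to the $j$th request. This determines $Q_j$, and a flat record is listed in round $j$ with probability at most $Q_j-Q_{j-1}$. Thus
$$P(\text{a flat record is evaluated},\ Q\le c_0/4)\le\mathbb E\sum_j\mathbf 1\{Q_j\le c_0/4\}(Q_j-Q_{j-1})\le c_0/4 .$$
With probability at least $c_0/2$, the event $\mathcal E$ holds and no flat record is evaluated. Now apply (7).

**(c)** Draw $T$ functions $g$ from the prior and request Visit$(g,1)$ for each. There are no replies, so this is $0$-DP. Take $L$ as in Appendix A.3, and use the partition (4) with $N=\lfloor\beta T/2\rfloor$. The probability that $\|f\|_*\le L$ and no sample shares its class is at most $N/(T+1)\le\beta/2$. If $N=0$, use $S_T\le2L$. ∎

### A.7 Auxiliary Results

We use the expansion
$$f=\sum_\alpha\xi_\alpha\psi_\alpha,\qquad \psi_\alpha(x)=e^{-|Hx|^2/2}\frac{(Hx)^\alpha}{\sqrt{\alpha!}},$$
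with independent standard normal $\xi_\alpha$. It converges almost surely, locally uniformly on $\mathbb C^d$. Note that $\xi_0=f(0)$ and that $\sum_\alpha\psi_\alpha(x)^2=1$ for real $x$.

**Lemma 4.** *For $\beta\le1/2$, we have $P\big(\|f\|_*>C\sqrt{\log(1/\beta)}\big)\le\beta$. If $\|g\|_*\le L$, then on $\mathbb B$,*
$$|g|,\ |\nabla g|,\ \|\nabla^2g\|\le L,\qquad |g-g_m|,\ |\nabla(g-g_m)|\le L2^{-m}\le L/T .$$

*Proof.* Let $|\alpha|=j$ and $\zeta\sim\mathcal N(0,H^\top H)$. The spectral representation and Hölder's inequality give
$$\operatorname{Var}\partial^\alpha f(0)=\mathbb E\zeta^{2\alpha}\le(2h^2)^jj!.$$
Since $\theta_\alpha=\partial^\alpha f(0)/\alpha!$ and $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$, we get
$$\sum_\alpha4^{|\alpha|}\sqrt{\operatorname{Var}\theta_\alpha}\le\sum_j\frac{(4\sqrt2\,hd)^j}{\sqrt{j!}}<\infty .$$
By Minkowski's inequality, $(\mathbb E\|f\|_*^q)^{1/q}\le C\sqrt q$ for all $q\ge1$. This gives the tail bound.

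On $\mathbb B$, a monomial of degree $j$ has value, gradient and Hessian bounded by $1$, $j$ and $j^2$. The remaining claims follow from $j^2\le4^j$, and from $j\le4^j2^{-m}$ for $j>m$. ∎

Quadratic growth at the maximizer is used on continuous domains by Scarlett (2018) and Iwazaki (2025). We need a version that is uniform over datasets.

**Lemma 5.** *For every dataset, with probability at least $1-\beta$, all $x\in\mathcal X$ satisfy $f(x^*)-f(x)\ge c\beta|x-x^*|^2$.*

*Proof.* Fix $\alpha$ with $|\alpha|\le1$, and condition on the other coefficients. Let $F(t)$ be the value of $\max_{\mathcal X}f$ when $\xi_\alpha=t$. It is convex with slopes in $[-1,1]$, so $F''$ is a measure of mass at most $2$.

Let $A>0$. By the Hardy–Littlewood weak-type inequality, outside a set of $t$ of Lebesgue measure at most $12/A$, we have $F''([t-s,t+s])\le As$ for all $s>0$. So $t=\xi_\alpha$ has this property with probability at least $1-12/A$.

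In that case $F$ is differentiable at $\xi_\alpha$, with derivative $\psi_\alpha(x^*)$. For all real $s$ and all $x\in\mathcal X$,
$$f(x)+s\psi_\alpha(x)\le F(\xi_\alpha+s)\le f(x^*)+s\psi_\alpha(x^*)+As^2/2 .$$
Optimizing over $s$ gives $f(x^*)-f(x)\ge(\psi_\alpha(x)-\psi_\alpha(x^*))^2/(2A)$.

Take $A=12(d+1)/\beta$ and a union bound over $|\alpha|\le1$. Finally, $(Hx)_j=\psi_{e_j}(x)/\psi_0(x)$, and $\psi_0\ge e^{-h^2/2}$ on $\mathbb B$. Hence $|x-x^*|\le C\max_{|\alpha|\le1}|\psi_\alpha(x)-\psi_\alpha(x^*)|$. ∎

**Lemma 6.** *Let $\mathcal Z$ be the real zero set of a fixed nonzero polynomial of degree at most $2m$. Let $L\ge1$ and $\tau\in(0,1]$. The probability that $\|f\|_*\le L$ and some $x\in\mathbb B$ within $\tau$ of $\mathcal Z$ has $|\nabla f(x)|\le\tau$ is at most $CmL^d\tau$.*

*Proof.* By Wongkew (1993), the points of $2\mathbb B$ within distance $s$ of the zero set of a nonzero polynomial of degree $j$ have volume at most $C_djs$.

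Take a maximal $\tau$-separated subset of $\{x\in\mathbb B:\operatorname{dist}(x,\mathcal Z)\le\tau\}$. Comparing volumes shows that it has at most $Cm\tau^{1-d}$ points. On the event in question, one of these points $y$ has $|\nabla f(y)|\le2L\tau$. Since $\nabla f(y)\sim\mathcal N(0,H^\top H)$, this has probability at most $C(L\tau)^d$ for each $y$. ∎

The next lemma adapts the covering argument of Dudley (1974) and Bronshtein and Ivanov (1975), using the parametrization of Minty (1962).

**Lemma 7.** *Let $(z_g,x_g)$ be a family in $\mathbb R^j\times\mathbb R^j$, $j\ge1$, in which $x_g$ takes finitely many values. Let $W>0$, and suppose $|\langle z_g-z_{g'},x_{g''}-x_{g'''}\rangle|\le W$ for any four members. For every integer $N\ge1$, the family splits into at most $N$ classes, within each of which*
$$\langle z_g-z_{g'},x_g-x_{g'}\rangle\le16jWN^{-2/j}.$$

*Proof.* Fix a member $g_0$. Among the differences $x_g-x_{g_0}$, choose a basis $u_1,\dots,u_{j'}$ of their span with maximal volume. By Cramer's rule, $x_g-x_{g_0}=\sum_ia_{g,i}u_i$ with $|a_{g,i}|\le1$. Put $b_{g,i}=\langle z_g-z_{g_0},u_i\rangle/W\in[-1,1]$. Then
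$$\langle z_g-z_{g'},x_g-x_{g'}\rangle=W\langle b_g-b_{g'},a_g-a_{g'}\rangle\le\tfrac W4\,\big|(a_g+b_g)-(a_{g'}+b_{g'})\big|^2 .$$
Cut $[-2,2]^{j'}$ into $\lfloor N^{1/j}\rfloor^{j'}\le N$ equal cubes, of side at most $8N^{-1/j}$. Classify $g$ by the cube containing $a_g+b_g$. ∎

**Lemma 8.** *There are constants $L_0\ge1$ and $c_0>0$ such that the event*
$$\mathcal E=\Big\{\|f\|_*\le L_0,\ \ f(0)\ge1+\max_{1/2\le|x|\le1}f(x)\Big\}$$
*has probability at least $c_0$.*

*Proof.* The process $f-\xi_0\psi_0$ is independent of $\xi_0$ and is bounded by $2\|f\|_*$ on $\mathbb B$. By Lemma 4, it is bounded there by a constant $C$ with probability at least $1/2$. If also $\xi_0\ge0$, then on the shell
$$f(0)-f(x)\ge\xi_0\big(1-e^{-1/(8h^2)}\big)-C .$$
This is at least $1$ when $\xi_0$ exceeds a constant. So the second condition in $\mathcal E$ has probability bounded below. Now choose $L_0$ large by Lemma 4. ∎

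**Lemma 9.** *Suppose an algorithm has made $t\ge0$ adaptive measurements at points of norm at most $a$. Let a point $x$ and a rank-$j$ orthogonal projection $\Pi$ be determined by its history. Then*
$$P\big(|\Pi\nabla f(x)|\le s\ \big|\ \text{history},f(0)\big)\le C\big(s\sqrt{1+ta^2}\big)^j .$$

*Proof.* Given $\xi_0$, a measurement at $v$ is a noisy linear observation of $(\xi_\alpha)_{\alpha\ne0}$. Its coefficient vector has squared norm $1-\psi_0(v)^2\le h^2a^2$. Adaptive choice of the points contributes no factor depending on $\xi$ to the likelihood. So the posterior of these coefficients is Gaussian, with covariance at least $(1+th^2a^2/\sigma^2)^{-1}I$.

With $y=Hx$, the covariance of $\nabla f(x)$ for fixed $x$, given $\xi_0$ alone, is
$$H^\top\big(I-e^{-|y|^2}yy^\top\big)H\succeq(1-1/e)h^{-2}I .$$
The posterior covariance of $\nabla f(x)$ is therefore at least $c(1+ta^2)^{-1}I$. Bounding the Gaussian density of $\Pi\nabla f(x)$ by its maximum proves the lemma. ∎
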